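# How Much Improvement Is Enough? Accuracy Thresholds for Computing Nash Equilibria from Approximate Best Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurate a best-response procedure must be for a population of its outputs to reach a Nash equilibrium of a two-player zero-sum game in polynomially many calls. The results cover fictitious play, double oracle, and every other rule for weighting past policies. In games of rank $d$ we establish two thresholds with sharp exponents. If training may give negative weights to opponents, the critical error is $d^{-1/2}$. If training uses ordinary mixtures and one player's procedure has a fixed positive error, the critical error for the other is $d^{-1}$. Below these thresholds we give polynomial algorithms. Above them, every method needs $\exp(d^{\Omega(1)})$ calls. For ordinary mixtures, such a lower bound holds even in perfect information trees with $d$ nodes, with both errors polynomially small. Mirror ascent against the same improved opponents solves these trees in polynomial time.

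## 1. Introduction

This paper concerns the reduction of equilibrium computation to single-agent reinforcement learning. We are given a procedure that returns a policy within $\delta$ of optimal against a fixed opponent. We ask how the number of calls needed to reach an equilibrium depends on $\delta$.

Munos et al. (2020) proposed that any policy improvement technique could drive an equilibrium solver, with a speed governed by the amount of improvement. Their algorithm, Mirror Ascent against an Improved Opponent (MAIO), degrades gently. Errors of size $\delta$ cost only $2\delta$ in exploitability, and the iteration count stays polynomial. However, MAIO edits the policy at every information state.

**Population methods** treat policies as black boxes. They store the policies returned so far and train new ones against weighted combinations of them. We show that their trade-off between accuracy and speed has a threshold, and we locate it.

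**Literature context:** (i) **Population methods** include fictitious play, double oracle (McMahan et al., 2003) and policy-space response oracles (Lanctot et al., 2017). Assos et al. (2023) bound a variant of double oracle by a threshold dimension, which can be exponential in the size of a game tree. Polynomial variants for trees (Bošanský et al., 2014; McAleer et al., 2021) recombine actions at information states, so they do not treat policies as black boxes.

(ii) **Lower bounds** are known for fictitious play (Daskalakis and Pan, 2014; Abernethy et al., 2026) and for general oracle algorithms in games of unrestricted rank (Hazan and Koren, 2016). The closest work is that of Zhang and Sandholm (2024). Their "bigger number" games, on which we build, have exponentially large trees. Their example with a small zero-sum tree concerns double oracle with adversarially chosen restricted equilibria. They ask whether a modification restores polynomial convergence, and other weighting rules have since been proposed for this purpose (arXiv:2612.39194). Our lower bounds apply to all weighting rules, with approximate responses.

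(iii) **Error amplification** by a factor $\sqrt d$ is known in misspecified linear bandits and reinforcement learning (Du et al., 2020; Lattimore et al., 2020). There the linear model is inexact. Here the game has exact rank $d$, and the error lies in the optimizer.

**Our contribution:** Let the two players' procedures have errors $\delta\le\delta_2<1/4$, and ask for exploitability $\delta_2+1/4$. In the table, $\lesssim$ hides constant and logarithmic factors, and $\eta>0$ is arbitrary.

| Weights on opponents | Error $\delta_2$ | Polynomially many calls suffice | $\exp(d^{\Omega(1)})$ calls are needed |
|---|---|---|---|
| signed | any | $\delta\lesssim d^{-1/2}$ (Theorem 1) | $\delta\ge d^{-1/2+\eta}$ (Theorem 3) |
| nonnegative | a positive constant | $\delta\lesssim d^{-1}$ (Theorem 2) | $\delta\ge d^{-1+\eta}$ (Theorem 4) |
| nonnegative | equal to $\delta$ | $\delta\lesssim d^{-1}$ (Theorem 2) | $\delta\ge d^{-2/3+\eta}$ (Theorem 4) |

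The first two exponents are sharp. The third row leaves a gap, but it already shows that negative weights can reduce the number of calls from exponential to polynomial. Theorem 5 separates MAIO from every method with nonnegative weights on game trees.

**Outline:** Section 2 treats normal form games of low rank, first the algorithms and then the lower bounds. Section 3 turns to sequential games and the comparison with MAIO. The longer proofs are in the appendix.

## 2. Normal form games

Each player has a finite, possibly very large, set of policies. Player 1 maximizes $V(x,y)\in[-1,1]$ and player 2 minimizes it. The matrix $V$ has rank at most $d$. We extend $V$ bilinearly to mixtures and signed combinations. Maxima and minima range over mixtures. The exploitability of a profile is

$$I^*(x,y)\overset{\rm def}{=}\max_{x'}V(x',y)-\min_{y'}V(x,y').$$

**Definition 1** (*Oracle*). A $\delta$-oracle for player 1 receives weights $w$ on policies of player 2, with $\|w\|_1\le1$. It returns a policy $x$ with $V(x,w)\ge\max_{x'}V(x',w)-\delta$. For player 2, replace $V$ by $-V$. We write $\delta_1,\delta_2$ for the two errors.

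**Definition 2** (*Population method*). A population method starts with one given policy per player. It may evaluate payoffs between members of the two populations, and call either oracle with weights on the opposing population. Each answer joins the population. The output is a mixture of each population. A **mixture method** uses only probability vectors as weights. A **signed method** may use any weights.

A signed call is an ordinary reinforcement learning problem: draw opponent $y$ with probability proportional to $|w_y|$, and multiply the reward by the sign of $w_y$.

**Additional notations:** For a finite set $Y$ of policies of player 2, let $v(Y)\overset{\rm def}{=}\max_x\min_{y\in Y}V(x,y)$.

### 2.1. Two tools

The first tool is the multiplicative weights argument of Freund and Schapire (1999).

**Lemma 1.** *Let $g_j(x)=V(x,w_j)-c_j$ for $j\le n$, with $\|w_j\|_1\le1$ and $|c_j|\le2$. With $O(\delta^{-2}\log 2n)$ calls to a $\delta$-oracle for player 1, each at a convex combination of the $w_j$, we can find a mixture $x$ and a distribution $p$ such that*

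$$\max_{x'}\sum_jp_jg_j(x')\le\min_jg_j(x)+2\delta .$$

*In particular, nonnegative weights suffice to find a mixture $y$ of $Y$ with*

$$\max_{x'}V(x',y)\le v(Y)+2\delta. \tag{1}$$

The second is a form of the elliptical potential argument (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013).

**Lemma 2.** *Let $M$ be an $n\times n$ matrix of rank at most $D$, with $|M_{ab}|\le R$ and $\sum_{b\le a}M_{ab}^2\le\beta$ for every $a$. Then*

$$\sum_aM_{aa}^2\le2\beta D\log(1+nR^2/\beta).$$

### 2.2. A signed method: payoff matching

The method keeps a benchmark list $S$ of opponents and a target payoff $z_s$ against each $s\in S$. It looks for a policy that meets these targets and earns a level $v$ against the whole population $Y$ of player 2.

A failure moves $z$ closer to the payoff vector of every policy that earns $v$. This is the progress measure of MAIO, transferred to payoffs. Maintaining an infeasible target through an oracle follows Kakade et al. (2009) and Garber and Kretzu (2022).

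**Algorithm [Payoff matching]:** The parameters are $\varepsilon$ and $\delta\ge\delta_1$. For $v=1,\,1-\varepsilon/4,\,1-2\varepsilon/4,\dots$, keep $Y$, reset $S$ to the empty list, and repeat the following.

1. Apply Lemma 1 to the functions $V(\cdot,y)-v$ for $y\in Y$ and $\pm(V(\cdot,s)-z_s)$ for $s\in S$. This gives $x$ and $p$. Let $p_s^\pm$ be the weights of the two functions attached to $s$.
2. If some function is below $-3\delta$ at $x$, the iteration is a *failure*.
   - Set $a_s=p_s^+-p_s^-$ and replace $z$ by $z-\delta a$, clipped to $[-1,1]^S$.
   - If the number of failures at this level exceeds $4|S|/\delta^2$, go to the next level.
3. Otherwise the iteration is a *success*.
   - If the preceding iteration at this level was a success with response $y^-$, append $y^-$ to $S$ with target $V(x,y^-)$.
   - Call the oracle of player 2 at $x$, and add its response $y$ to $Y$.
   - If $V(x,y)\ge v-\varepsilon/2$, stop. Output $x$ and the mixture given by (1).

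**Theorem 1.** *Let $\delta_1\le\delta\le1/3$ and $240\,\delta\sqrt{\log(1/\delta)}\le\varepsilon\le1$. Payoff matching returns a profile with $I^*\le\varepsilon+\delta_2$, and its number of calls is at most*

$$(1/\delta)^{\,O\left(1+d\,\delta^2\varepsilon^{-2}\log(1/\delta)\right)}.$$

Taking $\delta$ to be a small constant times $\varepsilon/\sqrt{d\log(2d/\varepsilon)}$ makes the count polynomial in $d$ and $1/\varepsilon$. The error $\delta_2$ is not amplified, so only one oracle has to be accurate.

### 2.3. A mixture method: least squares

With nonnegative weights we cannot ask a policy to lower its payoff to a target. We therefore set every target to the maximal payoff 1 and follow the leader for the squared loss, in the spirit of Hazan et al. (2007). Define

$$F_t(x)\overset{\rm def}{=}\tfrac12\sum_{j\le t}\big(1-V(x,y_j)\big)^2 .$$

**Algorithm [Least squares]:** Let $\delta\ge\delta_1$ and $T=\lceil1/\delta\rceil$. For $t=1,\dots,T$:

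1. Starting from any mixture $x$ of the population, take $\lceil\delta^{-1}\log(1/\delta)\rceil$ Frank–Wolfe steps on $F_{t-1}$. A step calls the oracle of player 1 with weights proportional to $1-V(x,y_j)$ for $j<t$, receives $x'$, and sets $x\leftarrow(1-\delta)x+\delta x'$. Stop early if all weights vanish. Call the result $x_t$.
2. Let $y_t$ be the response of player 2's oracle to $x_t$.

Output the $x_t$ with the largest $V(x_t,y_t)$, and the mixture given by (1) for $Y=\{y_1,\dots,y_T\}$.

**Theorem 2.** *Let $\delta_1\le\delta\le1/2$. After $O(\delta^{-2}\log(1/\delta))$ calls, least squares returns a profile with*

$$I^*\le\delta_2+8\sqrt{d\,\delta\log(1/\delta)} .$$

Neither algorithm needs a factorization of $V$. In both, the remaining computation is polynomial in the number of calls.

### 2.4. Lower bound for signed methods

All our lower bounds use the following structure.

**Definition 3** (*Ladder*). A ladder of height $N$ and margin $g$ assigns rungs in $\{0,\dots,N-1\}$ to some policies, with every rung occupied for each player, so that:

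1. $V(x,y)\ge g$ if $x$ has a higher rung than $y$, and $V(x,y)\le-g$ otherwise;
2. for each player $i$, each $1\le r<N$, and all permitted weights on opposing policies of rung below $r$, some policy of rung at most $r$ is $\delta_i$-optimal in the full game.

The permitted weights are those of the class of methods under consideration.

**Lemma 3.** *Given a ladder, there are fixed deterministic oracles under which every method that starts at rung 0 and makes at most $N-2$ calls has $I^*\ge2g$.*

*Proof.* Let the oracles answer as in property 2, with the least possible $r$. Each call raises the highest rung in the populations by at most one. Each player therefore has a policy of rung $N-1$ that gains at least $g$ against the entire opposing population. □

The lemma applies to randomized methods, and to methods that know the game and have unlimited computation. It also bounds the number of rounds when arbitrarily many calls are made in parallel.

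The next lemma is the approximate rank bound for the greater-than matrix (Alon et al., 2013). Appendix D recalls its proof.

**Lemma 4.** *For $\gamma\le1/2$ there is a $2^L\times2^L$ matrix $G$ of rank $O(L^3/\gamma^2)$ with $|G_{ri}-\mathbb 1\{r>i\}|\le\gamma$.*

**Theorem 3.** *Let $L\ge1$ and $0<\delta\le\varepsilon\le1/3$. There is a game of rank $O(L^3\varepsilon^2/\delta^2)$, with initial policies and $\delta$-oracles for both players, in which every signed method making at most $2^L-2$ calls has $I^*\ge2\varepsilon$.*

*Proof.* Take $\gamma=\delta/(8\varepsilon)$ and $V=4\varepsilon(G-\frac12)$, with one policy per rung. The margin is at least $\varepsilon$. Against any opponent of rung below $r$, two policies of rung at least $r$ have payoffs within $8\varepsilon\gamma=\delta$ of each other. The same then holds against any $w$ with $\|w\|_1\le1$ supported on such opponents. A best response of rung above $r$ can thus be replaced by the policy of rung $r$. Apply Lemma 3. □

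By Theorems 1 and 3, the factor by which polynomially many calls must amplify the oracle error in the worst case is $\sqrt d$, up to logarithms.

### 2.5. Lower bounds for mixture methods

The preceding construction makes all high rungs look alike against the current population. By Theorem 1, this is impossible for errors well below $d^{-1/2}$. For mixture methods it is enough that high rungs look *no better* than the next one, and this can be arranged in much lower rank.

**Theorem 4.** *For every $\eta>0$ there is $c>0$ such that the following holds for all large $d$. Let $\delta_1,\delta_2\le1$ satisfy either*

*(a) $\delta_1\delta_2\ge d^{-1+\eta}$, or*

*(b) $\delta_1=\delta_2\ge d^{-2/3+\eta}$.*

*Then there is a game of rank at most $d$, with initial policies and oracles of these errors, in which every mixture method making at most $2^{d^c}$ calls has $I^*\ge1/2$.*

The proof compares rungs through hash tables, so that errors arise only at collisions. A policy can avoid collisions by choosing among several copies of its hash. A mixture may obstruct all the copies for some rungs, but it can do so for only a few at once.

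We then pay each policy a bonus for every obstruction at its own rung or higher. The bonus is small because obstructions are few. It is lost on climbing past an obstruction, which cancels the advantage of doing so.

## 3. Sequential games

### 3.1. Notations

Consider a finite game tree with perfect recall and payoffs $R(h)\in[-1,1]$ at its leaves. Factor the probability of reaching a leaf into the contributions of chance and of the two players. Then

$$V(x,y)=\sum_{h\text{ a leaf}}\mu_0(h)\,\mu_1^x(h)\,\mu_2^y(h)\,R(h).$$

A tree with $d$ nodes thus has rank at most $d$. Theorems 1 and 2 apply to it, with perfect or imperfect information.

### 3.2. Lower bound in small trees

The games of Section 2 have specially chosen policy sets. In a tree, the oracle must compete with every policy.

**Theorem 5.** *For every $\eta\in(0,1/2)$ there is $c>0$ such that the following holds for all large $d$, with $\delta=d^{-1/2+\eta}$. There is a perfect information game with one chance move and at most $d$ nodes, and there are $\delta$-oracles for both players, such that every mixture method that starts from the uniform policies and makes at most $2^{d^c}$ calls has $I^*\ge2-2\delta$.*

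Exploitability never exceeds 2, so the method makes essentially no progress. The game itself is easy, since player 1 can force a win. The difficulty is that a nearly optimal response need not generalize. The oracle's policies use their moves to recognize older opponents, and they beat only those. The use of moves for recognition also appears in Czarnecki et al. (2020).

### 3.3. Comparison with MAIO

Let $I_t$ be the improvement obtained at iteration $t$ of MAIO, summed over the two players. Theorem 3 of Munos et al. (2020) gives a nonnegative energy $J_t$ such that, with learning rate $I_t/(2C)$,

$$J_{t+1}\le J_t-I_t^2/(4C).$$

For the $\ell_2$ regularizer on a tree with $d$ nodes, their constants satis$C=O(d^2)$ and $J_0=O(d)$.

**Corollary 1.** *In the games of Theorem 5, MAIO with any $\delta$-oracles reaches a profile with $I^*\le2\delta+\varepsilon$ within $O(d^3/\varepsilon^2)$ iterations.*

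*Proof.* Summing the inequality shows that one of these iterations has $I_t\le\varepsilon$. The oracles guarantee $I_t\ge I^*-2\delta$. □

MAIO escapes the lower bound because its iterates leave the convex hull of the oracles' answers.

## 4. Conclusion

For population methods, the quality of the improved policy determines whether convergence is polynomial or exponentially slow. The critical error has exponent $1/2$ with signed weights. With ordinary mixtures and a second oracle of fixed error, it has exponent $1$. No choice of mixture weights gives the robustness that mirror ascent has.

The lower bounds concern worst-case oracles, and the upper bounds assume exact payoff evaluations. For mixture methods with two equally accurate oracles, we have not determined the critical exponent. It lies in $[2/3,1]$ for games of rank $d$, and in $[1/2,1]$ for trees with $d$ nodes.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NIPS*.

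Abernethy, J., Lazarsfeld, J., and Wibisono, A. (2026). Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768.

Alon, N. (2009). Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*.

Alon, N., Lee, T., Shraibman, A., and Vempala, S. (2013). The approximate rank of a matrix and its algorithmic applications. *STOC*.

arXiv:2612.39194 (2026). Interior meta-solvers break an exponential double oracle barrier.

Assos, A., Attias, I., Dagan, Y., Daskalakis, C., and Fishelson, M. (2023). Online learning and solving infinite games with an ERM oracle. *COLT*.

Bošanský, B., Kiekintveld, C., Lisý, V., and Pěchouček, M. (2014). An exact double-oracle algorithm for zero-sum extensive-form games with imperfect information. *JAIR*.

Cormode, G. and Muthukrishnan, S. (2005). An improved data stream summary: The count-min sketch and its applications. *Journal of Algorithms*.

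Czarnecki, W. M., Gidel, G., Tracey, B., Tuyls, K., Omidshafiei, S., Balduzzi, D., and Jaderberg, M. (2020). Real world games look like spinning tops. *NeurIPS*.

Daskalakis, C. and Pan, Q. (2014). A counter-example to Karlin's strong conjecture for fictitious play. *FOCS*.

Du, S., Kakade, S., Wang, R., and Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. *SIAM Journal on Computing*.

Freund, Y. and Schapire, R. (1999). Adaptive game playing using multiplicative weights. *Games and Economic Behavior*.

Garber, D. and Kretzu, B. (2022). New projection-free algorithms for online convex optimization with adaptive regret guarantees. *COLT*.

Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.

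Hazan, E. and Koren, T. (2016). The computational power of optimization in online learning. *STOC*.

Indyk, P., Ngo, H., and Rudra, A. (2010). Efficiently decodable non-adaptive group testing. *SODA*.

Kakade, S., Kalai, A., and Ligett, K. (2009). Playing games with approximation algorithms. *SIAM Journal on Computing*.

Lanctot, M., Zambaldi, V., Gruslys, A., Lazaridou, A., Tuyls, K., Pérolat, J., Silver, D., and Graepel, T. (2017). A unified game-theoretic approach to multiagent reinforcement learning. *NIPS*.

McAleer, S. et al. (2021). XDO: A double oracle algorithm for extensive-form games. *NeurIPS*.

McMahan, H. B., Gordon, G., and Blum, A. (2003). Planning in the presence of cost functions controlled by an adversary. *ICML*.

Munos, R. et al. (2020). Fast computation of Nash equilibria in imperfect information games. *ICML*.

Newman, I. (1991). Private vs. common random bits in communication complexity. *Information Processing Letters*.

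Nisan, N. (1993). The communication complexity of threshold gates. *Combinatorics, Paul Erdős is Eighty*.

Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NIPS*.

Zhang, B. H. and Sandholm, T. (2024). Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797.

## A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Run Hedge on the indices $j$ for $O(\delta^{-2}\log 2n)$ rounds, so that its average regret is at most $\delta$. In round $k$, with weights $p^k$, call the oracle at $\sum_jp_j^kw_j$. Let $x^k$ be the answer, and charge index $j$ the loss $g_j(x^k)$. Let $p$ and $x$ be the averages over the rounds. For every $x'$,

$$\sum_jp_jg_j(x')\le\operatorname{avg}_k\sum_jp_j^kg_j(x^k)+\delta\le\min_jg_j(x)+2\delta .$$

For (1), take the functions $V(\cdot,y)$ with $y\in Y$, and output the mixture $p$. □

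*Proof of Lemma 2.* We may take $D$ to be the rank of $M$. Factor $M_{ab}=\langle f_a,g_b\rangle$ in $\mathbb R^D$ with $\sum_bg_bg_b^\top=\mathrm{Id}$. Then $\|f_a\|^2=\sum_bM_{ab}^2\le nR^2$.

Put $\lambda=\beta/(nR^2)$ and $H_a=\lambda\,\mathrm{Id}+\sum_{b\le a}g_bg_b^\top$, so that $f_a^\top H_af_a\le2\beta$. By Cauchy–Schwarz,

$$M_{aa}^2\le2\beta\,g_a^\top H_a^{-1}g_a=2\beta\Big(1-\frac{\det H_{a-1}}{\det H_a}\Big)\le2\beta\log\frac{\det H_a}{\det H_{a-1}} .$$

Sum over $a$, using $H_0=\lambda\,\mathrm{Id}$ and $H_n=(1+\lambda)\,\mathrm{Id}$. □

## B. Proof of Theorem 1

**A level is abandoned only if $v(Y)<v$.** Suppose that $x^*$ earns at least $v$ against every member of the current $Y$. Put $z_s^*=V(x^*,s)$. At any failure of this level so far, Lemma 1 gives $\sum_jp_jg_j(x^*)<-\delta$. The terms indexed by $Y$ are nonnegative, so $\langle a,z-z^*\rangle>\delta$. Since $\|a\|_2\le1$,

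$$\|z-\delta a-z^*\|_2^2\le\|z-z^*\|_2^2-\delta^2 .$$

Clipping does not increase this distance. Appending a benchmark increases its square by at most 4. There have therefore been at most $4|S|/\delta^2$ failures, and the level is not abandoned.

**The benchmark list is short.** Put

$$\Lambda=\log(1/\delta),\qquad\rho=24\delta/\varepsilon,\qquad k=\lceil100\rho^2\Lambda d\rceil,\qquad n=\lceil\rho^{-2k}\rceil .$$

The hypotheses give $\Lambda\ge1$ and $\rho^2\Lambda\le1/100$, so $k\le d$. Suppose that at some level $n$ benchmarks $s_1,\dots,s_n$ are appended.

Let $x_a^-$ and $x_a$ be the policies of the two consecutive successes that cause $s_a$ to be appended. Both are within $3\delta$ of the same targets on $s_1,\dots,s_{a-1}$. Also $V(x_a^-,s_a)<v-\varepsilon/2$ and $V(x_a,s_a)\ge v-3\delta$. Hence $V(x_a-x_a^-,s_a)\ge\varepsilon/4$, and the matrix

$$M_{ab}=\frac{V(x_a-x_a^-,s_b)}{V(x_a-x_a^-,s_a)}$$

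has rank at most $d$ and unit diagonal. It satisfies $|M_{ab}|\le\rho$ for $b<a$, and $|M_{ab}|\le8/\varepsilon$ everywhere.

Following Alon (2009), raise each entry to the power $k$. The resulting matrix has rank at most

$$D=\binom{d+k-1}{k}\le\Big(\frac{2ed}{k}\Big)^k\le\Big(\frac{2e}{100\rho^2\Lambda}\Big)^k .$$

Lemma 2 applies to it with $\beta=2$, because $1+(n-1)\rho^{2k}\le2$. Using $n\le2\rho^{-2k}$, we obtain

$$\rho^{-2k}\le n\le4D\log\big(1+(3\delta)^{-2k}\big)\le8k\Lambda D .$$

Thus $1\le8k\Lambda^{1-k}(2e/100)^k<1$, a contradiction. So $|S|\le\rho^{-2k}\le\delta^{-2k}$ throughout.

**Number of calls.** A level has at most $4|S|/\delta^2+1$ failures. Each success is the first iteration of the level, follows a failure, or appends a benchmark. So a level has $\delta^{-O(k)}$ iterations. A level with $v\le-1$ is never abandoned, so the algorithm stops within $O(1/\varepsilon)$ levels. By Lemma 1, the total number of calls is $\delta^{-O(k)}$.

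**Accuracy.** Let $v$ be the last level. The stopping rule gives $\min_{y'}V(x,y')\ge v-\varepsilon/2-\delta_2$. Either $v=1$ or the preceding level was abandoned, so $v(Y)\le v+\varepsilon/4$. By (1),

$$I^*\le3\varepsilon/4+2\delta+\delta_2\le\varepsilon+\delta_2 .\qquad\square$$

## C. Proof of Theorem 2

Let $\hat x_t$ minimize $F_t$ over all mixtures of player 1.

**Accuracy of the Frank–Wolfe steps.** Write $e=F_t(x)-F_t(\hat x_t)$. The weights $1-V(x,y_j)$ sum to at most $2t$. By the oracle guarantee and convexity,

$$\sum_{j\le t}\big(1-V(x,y_j)\big)V(x'-x,y_j)\ge e-2t\delta .$$

Also $\sum_{j\le t}V(x'-x,y_j)^2\le4t$. Expanding the quadratic, one step replaces $e$ by at most $(1-\delta)e+4t\delta^2$. Initially $e\le2t$, so at the end $e\le6t\delta$. Since $(T-1)\delta\le1$, we have

$$F_{t-1}(x_t)\le\min F_{t-1}+6\qquad\text{for all }t\le T .$$

**Distance to the next leader.** Put $M_{tj}=V(\hat x_t-x_t,y_j)$. Each term of $F_t$ lies in $[0,2]$. First-order optimality of $\hat x_t$ gives

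$$\tfrac12\sum_{j\le t}M_{tj}^2\le F_t(x_t)-F_t(\hat x_t)\le6+2 .$$

Apply Lemma 2 with $\beta=16$ and $R=2$, and then Cauchy–Schwarz:

$$\frac1T\sum_tM_{tt}\le\sqrt{\frac{32\,d\log(1+T/4)}{T}}\le\sqrt{32\,d\,\delta\log(1/\delta)} .$$

**Payoff of the leaders.** The be-the-leader inequality, which follows by induction on $T$, gives

$$\tfrac12\sum_t\big(1-V(\hat x_t,y_t)\big)^2\le F_T(\hat x_T)\le\tfrac T2\big(1-v(Y)\big)^2 .$$

By Cauchy–Schwarz, the average of $V(\hat x_t,y_t)$ is at least $v(Y)$. The output $x$ therefore satisfies

$$\min_{y'}V(x,y')\ge v(Y)-\sqrt{32\,d\,\delta\log(1/\delta)}-\delta_2 .$$

Combine this with (1) and $\delta\le\sqrt{d\,\delta\log(1/\delta)}$. □

## D. Proofs of Lemma 4 and Theorem 4

### D.1. Keys

Write rungs as $L$-bit strings, with the most significant bit first. At each level $\ell\le L$, a player's rung has a *key*, consisting of its first $\ell-1$ bits and a label. The label is 0 if the player is 1 and bit $\ell$ is 1, or if the player is 2 and bit $\ell$ is 0. Otherwise the label is the player's index. There are fewer than $2^{L+2}$ keys, with two properties.

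- **(K1)** Rung $r$ of player 1 and rung $i$ of player 2 have equal keys at exactly one level if $r>i$, and at none otherwise.
- **(K2)** If a player's keys at level $\ell$ differ between rungs $r<r'$, then none of that player's rungs from $r'$ on has the key of $r$.

*Proof of Lemma 4.* By (K1), $\mathbb 1\{r>i\}$ is the inner product of the indicator vectors of the two sets of keys. These $2^{L+1}$ vectors have norm $\sqrt L$. By the Johnson–Lindenstrauss lemma with distortion $\gamma/L$, their inner products can be preserved within $\gamma$ in dimension $O(L^3/\gamma^2)$. □

### D.2. Cells

Let $s=2L+10$, and let $m\ge8$ be a power of two. The *cells* are the elements of $[s]\times[s]\times[m]$. Each key $k$ is assigned one cell $(t,t',h_{tt'}(k))$ for each pair $(t,t')$.

A *line* of $k$ for player 1 consists of its $s$ cells with a fixed $t$. For player 2, fix $t'$ instead. Lines of opposite players share at most one cell, and they share exactly one if their keys are equal.

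For a given player, a set $U$ of cells *blocks* $k$ if it meets every line of $k$. Choosing among lines is the idea of the count-min sketch (Cormode and Muthukrishnan, 2005). The next property is a variant of list-disjunctness (Indyk et al., 2010).

**Lemma 5.** *The cells can be assigned so that, for both players, every set $U$ with $|U|\le sm/2$ blocks at most $|U|$ keys.*

*Proof.* Choose all $h_{tt'}(k)$ independently and uniformly. Let $|U|=u\ge1$ and $\xi=u/(sm)\le1/2$. If $U$ has $u_t$ cells with first coordinate $t$, it blocks a given key for player 1 with probability at most $\prod_t(u_t/m)\le\xi^s$.

There are at most $(es/\xi)^u$ sets of size $u$. The probability that one of them blocks $u+1$ keys is thus at most

$$(es/\xi)^u\,(2^{L+2}\xi^s)^{u+1}\le\big(es\,2^{L+3-s}\big)^u\le4^{-u}.$$

The same holds for player 2. The sum over $u$ and both players is at most $2/3$. □

Fix such an assignment and a parameter $\sigma\le1$. Give each key a unit vector $g_k$ of dimension $O(L/\sigma^2)$, with $|\langle g_k,g_{k'}\rangle|\le\sigma$ for $k\ne k'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

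### D.3. Policies and bonuses

Let $\Theta=\{1,\frac12,\frac14,\dots,\frac8m\}$. A policy of either player consists of a rung and, for each level $\ell$:

- a line $A_\ell$ of its key;
- for each $\theta\in\Theta$, a set $U_{\ell,\theta}$ of at most $2s/\theta$ cells.

Consider opposing policies $x,y$, with keys $k,k'$ at level $\ell$. Define

$$c_\ell=|A_\ell(x)\cap A_\ell(y)|\in\{0,1\},\qquad e_\ell=c_\ell\langle g_k,g_{k'}\rangle-\mathbb 1\{k=k'\}.$$

Then $|e_\ell|\le\sigma c_\ell$. By (K1),

$$B(x,y)\overset{\rm def}{=}\sum_\ell c_\ell\langle g_k,g_{k'}\rangle=\mathbb 1\{\text{rung}(x)>\text{rung}(y)\}+\sum_\ell e_\ell .$$

Writing $c_\ell$ as a sum over cells shows that $B$ has rank $O(Ls^2m\cdot L/\sigma^2)=O(L^4m/\sigma^2)$.

For a given player, let $n_{r,\ell}(U)$ be the number of distinct level-$\ell$ keys of rungs at least $r$ that $U$ blocks. For a nonnegative measure $\mu$ on cells with total mass $s$, put

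$$\phi_{r,\ell,\theta}(U;\mu)\overset{\rm def}{=}2\mu(U)-2\theta|U|+\theta\,n_{r,\ell}(U).$$

If $|U|\le2s/\theta$, Lemma 5 gives $|\phi_{r,\ell,\theta}(U;\mu)|\le4s$. The bonus of a policy $x$ of rung $r$ against $y$ is

$$\Phi_1(x,y)\overset{\rm def}{=}\sum_\ell\Big[-c_\ell+2s\sum_{\theta\in\Theta}\phi_{r,\ell,\theta}\big(U_{\ell,\theta}(x);\mathbb 1_{A_\ell(y)}\big)\Big].$$

Define $\Phi_2$ in the same way, with the players exchanged. Each bonus is affine in the indicator vectors of the opponent's lines, so it has rank $O(L^3m)$. Moreover,

$$|\Phi_i|\le K\overset{\rm def}{=}L(1+8s^2\log_2m)=O(L^3\log m).$$

**Lemma 6.** *Let $q$ be a mixture of policies of player 2 with rungs below $r$, and let $x'$ have rung $r'>r$. Then some $x$ of rung $r$ satisfies*

$$(B+\sigma\Phi_1)(x,q)\ge(B+\sigma\Phi_1)(x',q)-\sigma K/m .$$

*The same holds for player 2, with payoff $-B+\sigma\Phi_2$.*

*Proof.* The indicator term of $B$ is the same for $x$ and $x'$. We construct $x$ level by level.

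If rungs $r$ and $r'$ have the same key at level $\ell$, copy the line and the sets of $x'$. This preserves $e_\ell$ and $c_\ell$. It does not decrease any $\phi$, because $n_{r,\ell}\ge n_{r',\ell}$.

Suppose now that the keys differ. Let $\mu=\mathbb E_{y\sim q}\mathbb 1_{A_\ell(y)}$, and put

$$\psi=\min_A\max_{c\in A}\mu(c)\in[0,1],$$

where $A$ ranges over the lines of the key of $r$. Give $x$ a minimizing line, so that $c_\ell(x,q)\le s\psi$. Since $e_\ell-\sigma c_\ell\in[-2\sigma c_\ell,0]$, replacing $x'$ by $x$ loses at most $2\sigma s\psi$ in these two terms.

Next fix $\theta$, and abbreviate $\phi_{r,\ell,\theta}(\cdot\,;\mu)$ to $\phi_r$. Let $U$ maximize $\phi_{r'}$ among sets of size at most $2s/\theta$. Put

$$U^+=U\cup\{c:\mu(c)\ge\theta\}.$$

Adding these cells does not decrease $\phi_{r'}$, and $\phi_{r'}(\emptyset)=0$. Also $|U^+|\le3s/\theta\le sm/2$. Lemma 5 therefore gives

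$$0\le\phi_{r'}(U)\le\phi_{r'}(U^+)\le2s-\theta|U^+| .$$

So $|U^+|\le2s/\theta$, and we may give $x$ the set $U^+$.

We always have $\phi_r(U^+)\ge\phi_{r'}(U)$. If $\theta\le\psi$, then $U^+$ blocks the key of $r$. By (K2), this key is counted at rung $r$ but not at rung $r'$, so $\phi_r(U^+)\ge\phi_{r'}(U)+\theta$.

Finally, $\sum_{\theta\in\Theta,\,\theta\le\psi}\theta\ge\psi-8/m$. The sets thus gain at least $2\sigma s(\psi-8/m)$, and the net loss at this level is at most $16\sigma s/m$. Sum over the levels and use $16sL\le K$.

The argument for player 2 is identical, since $-e_\ell-\sigma c_\ell$ also lies in $[-2\sigma c_\ell,0]$. □

### D.4. Proof of part (a)

By exchanging the players we may assume $\delta_1\le\delta_2$, and by decreasing $\delta_1$ we may assume $\delta_1\delta_2=d^{-1+\eta}$. Let $m$ be the least power of two that is at least $\max(8,\delta_2/\delta_1)$. Take

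$$\sigma=\frac{\delta_2}{8K},\qquad V=B-\tfrac12+\sigma\Phi_1 .$$

Every payoff is within $\sigma(L+K)\le\delta_2/4$ of $\mathbb 1\{\text{rung}(x)>\text{rung}(y)\}-\frac12$. This gives $|V|\le1$, margin $1/4$, and property 2 of a ladder for player 2. Lemma 6 gives property 2 for player 1, since $\sigma K/m\le\delta_1$.

The rank is

$$O(L^4m/\sigma^2)=O\Big(\frac{L^{10}\log^2m}{\delta_1\delta_2}\Big)=O\big(L^{10}d^{1-\eta}\log^2d\big).$$

With $L=\lceil d^c\rceil+1$ and $c<\eta/10$, this is at most $d$ for large $d$. The ladder has height $2^L$, so Lemma 3 applies. □

### D.5. Proof of part (b)

We give each bonus only to the player who wins the comparison of rungs. Let $G$ be the matrix of Lemma 4 with $\gamma=1/m$, evaluated at the rungs of $x$ and $y$. With entrywise products, take

$$\sigma=1/m,\qquad V=B-\tfrac12+\sigma G\,\Phi_1-\sigma(1-G)\,\Phi_2 .$$

When $x$ has the higher rung, $V$ is within $2K/m^2$ of $B-\frac12+\sigma\Phi_1$. Otherwise it is within $2K/m^2$ of $B-\frac12-\sigma\Phi_2$. By Lemma 6, property 2 holds for both players with error $5K/m^2$. If $3K/m\le1/4$, then $|V|\le1$ and the margin is at least $1/4$.

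The rank of an entrywise product is at most the product of the ranks. So $V$ has rank at most $C_0L^6m^3$ for an absolute constant $C_0$.

Take $L=\lceil d^c\rceil+1$ with $c<\min(\eta/7,1/15)$. Let $m$ be the largest power of two with $C_0L^6m^3\le d$. Then

$$K/m=O(L^5d^{-1/3}\log d)\to0,\qquad 5K/m^2=O(L^7d^{-2/3}\log d)\le d^{-2/3+\eta}$$

for large $d$. Lemma 3 applies. □

## E. Proof of Theorem 5

Two numbers can be compared with little communication by a noisy binary search on hashes of their prefixes (Nisan, 1993; Feige et al., 1994). We need a version with a nearly optimal exponent in the error.

**Lemma 7.** *Fix an integer $b\ge4$, and let $L$ be a power of two. Two players holding distinct $L$-bit numbers can determine which is larger, with error probability at most $\delta/2$, by a protocol with $O(L/\delta)$ public random seeds. For each seed, the number of transcripts is*

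$$O_b\Big((L^{2b^2}/\delta)^{(b+1)/(b-2)}\Big).$$

*Proof.* In a *probe* of length $p$, player 1 sends a fresh, uniformly random $b$-bit public hash of her prefix of length $p$. Player 2 says whether his own prefix has the same hash. A *test* makes up to $b$ probes and fails at the first mismatch. A *lie* is a probe that matches although the prefixes differ. Given the past, a probe is a lie with probability at most $2^{-b}$.

The players keep a stack of lengths, initially $(0)$, and a length $h$, initially $L$. Write $l$ for the top of the stack. A step proceeds as follows.

1. Test $l$. If the test fails, set $h=l$, pop the stack, and end the step.
2. If $h-l>1$, test $(l+h)/2$. If this test fails, set $h=(l+h)/2$. If it passes, push $(l+h)/2$.

The width $h-l$ is always a power of two, and the prefixes of length $h$ always differ. Call the state *true* if the prefixes of length $l$ agree. A true state of width 1 never changes, and in it $h$ is the first differing position. After $n$ probes, player 1 announces her bit at position $h$, which is the answer.

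Suppose that no true state of width 1 is reached, and let $E$ be the number of lies. A step from a true state either halves the width and stays true, or pushes a false midpoint. In the second case all states are false until that midpoint is popped, and the width has then been halved. So steps starting in true states use at most $2b\log_2L$ probes.

In a step starting in a false state, every match is a lie and there is at most one mismatch. Charge a pop to the test that pushed the popped length. Charge a failed midpoint test to the test of $l$ that has just passed. Each charged test consists of $b$ lies and is charged only once. Thus

$$n\le2b\log_2L+E+E/b,\qquad\text{which gives}\qquad bE\ge(b-1)n-2b^2\log_2L .$$

A union bound over the positions of the lies bounds the error probability by $2^{-(b-2)n}L^{2b^2}$. Take the least $n$ that makes this at most $\delta/4$. There are $2\cdot2^{(b+1)n}$ transcripts per seed, as claimed.

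Finally, as in Newman (1991), sample $O(L/\delta)$ seeds. By a Chernoff bound and a union bound over the at most $4^L$ input pairs, some such sample has error at most $\delta/2$ on every pair. □

*Proof of Theorem 5.* All moves in the game are public.

1. Player 1, and then player 2, chooses among $\lceil2/\delta\rceil$ actions. All but one of these forfeit the game.
2. Chance draws a seed from Lemma 7.
3. The players exchange the $n$ pairs of messages of the protocol, with no restriction on their content.
4. Player 1 announces a bit, and wins if it is 1.

A win pays $1$ and a loss pays $-1$.

Rung 0 is the uniform policy. For $1\le r<2^{L-1}$, the policy of rung $r$ does not forfeit and follows the protocol. Its input is $2r$ for player 1 and $2r+1$ for player 2. Write $x_r$ and $y_i$ for these policies. Then

$$V(x_r,y_i)\ge1-\delta\ \text{ if } r>i,\qquad V(x_r,y_i)\le-1+\delta\ \text{ otherwise.}$$

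For positive rungs this follows from Lemma 7. At rung 0 it holds because the uniform policy forfeits with probability at least $1-\delta/2$.

No policy earns more than 1. Rung $r$ is therefore $\delta$-optimal in the full tree against every mixture of lower rungs. We have a ladder of height $2^{L-1}$ and margin $1-\delta$.

Choose $b$ with $3/(b-2)\le\eta$. For a constant $C_\eta$, the number of nodes is at most

$$C_\eta L^{C_\eta}\delta^{-2-\eta}\le C_\eta L^{C_\eta}d^{1-\eta}.$$

Take $c<\eta/C_\eta$, and let $L$ be the least power of two that is at least $d^c+2$. For large $d$ the tree has at most $d$ nodes, and Lemma 3 completes the proof. □
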